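# Memory-Constrained No-Regret Learning in Unknown Repeated Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player with $K$ actions and $M$ bits of memory plays an unknown game for $T$ steps against an adaptive opponent with $N$ actions, and observes only its own rewards. The tradeoff between regret and memory is determined up to logarithmic factors. When $M$ is below a constant fraction of both $K$ and $N$, the minimax regret is of order $T\sqrt{(\ln N)/M}+(K^2T^2/M)^{1/3}$, capped at $T$. The first term disappears once $M$ exceeds $N$ by a polylogarithmic factor. Matching bounds are also established for shifting regret. Polylogarithmic memory therefore suffices for small average regret against every opponent in a game of polynomial size. Against unrestricted adaptive adversaries, polynomial memory is known to be necessary even with full information.

## I. Introduction

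In the multi-armed bandit problem, which goes back to Thompson [1], a player repeatedly selects one of $K$ arms and sees the reward of that arm alone. Performance is measured by regret. Weak regret compares the player with the best arm in hindsight, and shifting regret compares it with the best arm sequence that changes a limited number of times.

The adversarial version of the problem [2] models play in an unknown repeated game. A player with small regret secures the value of a zero-sum game, and a population of such players approaches the set of coarse correlated equilibria [3]. These conclusions require a guarantee against an *adaptive* adversary, because opponents react to what they have seen.

Classical policies store a statistic for every arm. Xu and Zhao [4] introduced memory constraints into adversarial bandits, with learning in games among their motivations. They asked for the minimum memory that permits no-regret learning, whether dynamic grouping of arms helps, and above all for the Pareto front between regret and memory. Their analysis assumes an *oblivious* adversary, which fixes the rewards in advance. That case is now well understood: polylogarithmic memory suffices for regret $\tilde O(\sqrt{KT})$ [7].

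The known results for adaptive adversaries are discouraging. Even when all rewards are observed, about $\sqrt K$ bits are needed for small average regret [10]. This appears to rule out learning in games with very little memory. The hard instance, however, uses a different reward vector for each set of recently played arms. An opponent in a game has only as many reward vectors as it has actions. We show that this restriction can reduce the required memory exponentially, and we determine the resulting Pareto front.

### A. Main Results

Let $R^*$ be the minimax expected regret of $M$-bit policies in unknown $K\times N$ games, against benchmark sequences with at most $V$ constant pieces. Weak regret is the case $V=1$. Define

$$
\Lambda=T\min\Big\{1,\Big(\frac{VK^2}{MT}\Big)^{1/3}\Big\},\qquad 
\Psi=T\min\Big\{1,\sqrt{\frac{\ln N}{M}}\Big\}.
$$

Throughout, $c=2^{-15}$, and $C,C_0,C_1$ are sufficiently large absolute constants.

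**Theorem 1.** *Let $1\le M\le cK$, $1\le V\le T$ and $N>\min\{V,K\}$.*

1. *If $M\le cN$, then $R^*=\tilde\Theta(\Lambda+\Psi)$. The hidden factors are polylogarithmic in $K$ alone.*
2. *If $M\ge CN\ln^7(KT)$, then $R^*=\tilde\Theta(\Lambda)$. The hidden factors are polylogarithmic in $KT$.*

The term $\Psi$ is a permanent loss per step. It shows that $\tilde O(\varepsilon^{-2}\ln N)$ bits suffice for average regret $\varepsilon$, although the player never observes the opponent's actions. The term $\Lambda$ is the cost of searching for good arms. It is present even when the opponent has two actions. It raises the time needed for small constant average regret from about $K$ in the oblivious case to about $K^2/M$.

Sec. VI derives four consequences.

- The minimum memory for $o(T)$ regret is $\min\{K,N\}$, up to factors polylogarithmic in $KT$.
- In any $n$-player game, players who observe only their own payoffs reach an $\varepsilon$-coarse correlated equilibrium in polynomially many steps, with $\tilde O(n/\varepsilon^2)$ bits each.
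- Against an adversary with limited memory, the player needs about as much memory as the adversary has.
- Under full information, the optimal oblivious rate $\tilde O(\sqrt{KT/M})$ is attainable against adaptive opponents once $M$ exceeds the rank of the game by a polylogarithmic factor.

All upper bounds come from one policy, *Hierarchical Learning with Hidden Sampling* (HLHS). It draws a small random group of arms at every level of a binary hierarchy of epochs. Each group is prepared in secret and revealed only when it is used. The opponent can then punish the group, but with few actions it must also punish most of the population from which the group was drawn. Few candidates can therefore outperform the player, and the player can afford to remember those that do.

### B. Related Work

For oblivious bandits, the hierarchical policy of [4] has regret $\tilde O(T^{3/4}K^{1/4})$ with $O(\sqrt K)$ words. With polylogarithmic memory, Braverman et al. [5] obtained $\tilde O(KT^{2/3})$, Brukhim et al. [6] obtained $\tilde O(K^{1/3}T^{2/3})$, and Xing et al. [7] obtained $\tilde O(\sqrt{KT})$. Under full information, the oblivious tradeoff is $\tilde\Theta(\sqrt{KT/M})$ [8], [10].

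The closest work concerns adaptive adversaries under full information. Peng and Rubinstein [10] proved regret $\tilde O(\sqrt{KT/M}+T\sqrt K/M)$ and the $\sqrt K$ memory lower bound mentioned above. They asked whether small-space algorithms exist for applications such as games, and whether structured losses allow better tradeoffs. Peng and Zhang [9] used zero-sum games to show that average regret $\varepsilon$ requires $\Omega(\min\{\varepsilon^{-1}\log K,K\})$ bits against an adversary that sees the mixed strategy. Woodruff et al. [11] gave robust algorithms when the best expert makes few mistakes. Memory-limited adversaries were studied for streaming estimation in [12].

Several ingredients below are borrowed. Hierarchies of epochs and sampled pools appear in [4], [8]–[10], and observing an arm before playing it appears in [10]. Our weighting of arms follows the multiple-learning-rate methods of [13], [14]. Lemma 3 is an $\varepsilon$-net argument [15], related to Clarkson's sampling of violated constraints [16] and to robust sampling [17]. Lemma 1 uses the sparsification of [18], [19]. The lower bounds use counting over memory states [9], punishment of recently played arms [10], and Shamir's hide-and-seek argument [20]. The main new algorithmic ingredient is the retention rule of Algorithm 1, analyzed in Lemmas 4 and 5.

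## II. Problem Formulation

Let $\mathcal A=\{1,\dots,K\}$ with $K\ge2$. At time $t$, an adaptive adversary uses the history of play to choose a distribution on $[0,1]^K$, whose mean we denote by $\mu_t$. A reward vector $r_t$ is drawn from this distribution, independently of the player's current randomization. The player selects an arm $i_t$ and observes only $r_{i_t,t}$.

In a *$K\times N$ game*, a matrix $G\in[0,1]^{K\times N}$ is fixed in advance, and $\mu_t=Gy_t$ for a mixed action $y_t$ of the adversary. Rewards may thus be noisy. The player sees neither $G$ nor the adversary's actions. The adversary has unlimited memory.

An *$M$-bit policy* carries a state in $\{0,1\}^M$ from one step to the next. Our lower bounds also allow it a free clock and a free random string. Our upper bounds need neither, and they remain valid if the adversary sees the distribution of $i_t$.

The shifting regret is

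$$
R_{\rm s}(T,V)=\max_{a_1,\dots,a_T}\sum_{t=1}^T\big(r_{a_t,t}-r_{i_t,t}\big),
$$

where the maximum is over sequences with at most $V-1$ changes. The value $R^*$ is the infimum over $M$-bit policies of the supremum of $\mathbb E[R_{\rm s}(T,V)]$ over games and adversaries.

The memory used by our policy depends on the adversary through a single quantity. Let $\bar\mu_I$ be the average of $\mu_t$ over a time interval $I$. The adversary has *$\varepsilon$-entropy at most $H$* if, for every $I$, there is a nonrandom set $\mathcal V_I$ of at most $e^H$ vectors such that $\bar\mu_I$ is always within $\varepsilon$ of a member of $\mathcal V_I$ in the maximum norm.

**Lemma 1.** *Let $0<\varepsilon\le1$. In a $K\times N$ game of rank $\rho$, every adversary has $\varepsilon$-entropy at most*

$$
\min\big\{\lceil\varepsilon^{-2}\ln(2K)\rceil\ln N,\ \rho\ln(3/\varepsilon)\big\}.
$$

*Proof.* See Appendix A. ∎

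## III. Hierarchical Learning with Hidden Sampling

HLHS takes a horizon $T\ge2$, a sampling rate $\lambda\in(0,1]$, and an accuracy $\varepsilon\le1/2$ such that $1/\varepsilon$ is an integer. Put $p=\varepsilon/K$ and $D=\lceil\log_2T\rceil$. Let $\Gamma$ be the smallest power of two that is at least $D^2$.

### A. Epochs and Scores

For $d=0,\dots,D$, divide time into consecutive *level-$d$ epochs* of length $2^d/p$. At each level, the epochs are alternately called *left* and *right*. A left epoch $J$ and the following right epoch $J^+$ are the two children of an epoch at the next level. An epoch is *complete* if it ends by time $T$. There are at most $2T$ complete epochs.

At time $t$, the player *explores* with probability $\varepsilon$ by playing a uniformly random arm. Otherwise it draws an arm from a distribution $q_t$ defined below. Let $\pi_t$ be the resulting distribution of $i_t$. The *advantage* of arm $i$ is

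$$
a_{i,t}=\mu_{i,t}-\langle\pi_t,\mu_t\rangle,\qquad A_i(I)=\sum_{t\in I}a_{i,t}.
$$

After observing the reward, the player draws $Z_{0,t}\sim\mathrm{Bernoulli}(p\,r_{i_t,t})$. If it explored, it also draws $Z_{i_t,t}\sim\mathrm{Bernoulli}(r_{i_t,t})$. All other $Z_{i,t}$ are zero. The *score* of arm $i$ is the integer

$$
Y_i(I)=\sum_{t\in I}(Z_{i,t}-Z_{0,t}).
$$

Write $\mathbb E_t$ for expectation given the past and the adversary's choice at time $t$. Then

$$
\mathbb E_tZ_{i,t}=p\mu_{i,t},\qquad \mathbb E_tZ_{0,t}=p\langle\pi_t,\mu_t\rangle,\qquad \sum_iq_t(i)a_{i,t}\le\varepsilon. \tag{1}
$$

For a level-$d$ epoch $I$, define

$$
u_d=\ell\,2^{d/2}+\varepsilon2^d,\qquad F(I)=\{i:Y_i(I)>6u_d\},
$$

where $\ell$ is a confidence parameter set in Theorem 2. Arms in $F(I)$ are *flagged* in $I$. Scores and flags are defined for all arms, but the player records them only for arms in its memory.

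### B. Arm Selection

Every right epoch $I$ has a *group* $P(I)\subseteq\mathcal A$, chosen just before $I$ begins. Put $\eta_d=2^{-d/2}$ and $\beta_d=p(\eta_d\varepsilon+2\eta_d^2)$.

At time $t$, consider all pairs $(I,i)$ in which $I$ is a right epoch containing $t$ and $i\in P(I)$. If $I$ has level $d$ and $I_{<t}$ is its part before $t$, the pair has weight

$$
w_t(I,i)=\exp\big(\eta_dY_i(I_{<t})\big)\,(1+\beta_d)^{-|I_{<t}|}.
$$

The distribution $q_t$ selects a pair with probability proportional to $\eta_dw_t(I,i)/(1+\beta_d)$ and plays its arm. If there are no pairs, $q_t$ is uniform. The weights can be recomputed from the integer scores and the clock, so no real numbers are stored.

### C. Group Selection

Each left epoch $J$ runs its own independent copy of Algorithm 1, whose sole purpose is to produce $P(J^+)$. An *entry* consists of an arm and an idle count.

> **Algorithm 1: The hidden sampler of a left epoch $J$**
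>
> At the end of each epoch $I\subseteq J$, taking smaller epochs first, build a list $\mathcal L_J(I)$ as follows.
>
> 1. If $I$ has level zero, start with an empty list. Otherwise merge the lists of its left child $I'$ and its right child $I''$:
>    - Each entry of $\mathcal L_J(I')$ whose arm is flagged in $I''$ is kept, and its idle count is reset to zero.
>    - Every other entry of the two lists has its idle count increased by one. If the count now exceeds $\log_2\Gamma$, the entry is deleted with probability $1/2$.
> 2. For each arm, independently with probability $\lambda$, add a new entry with idle count zero.
>
> At the end of $J$, let $P(J^+)$ be the set of arms in $\mathcal L_J(J)$.

During $I''$, the sampler records the scores of the arms in $\mathcal L_J(I')$. This is all that step 1 requires.

The sampler of $J$ has no influence on play until $J$ ends. Its coins are therefore independent of all flags inside $J$, even against an adaptive adversary.

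## IV. Memory Complexity and Regret Performance

**Theorem 2.** *Let $\delta\in(0,1)$ and $\ell=\lceil\ln(41KT^2/\delta)\rceil$. Against any adaptive adversary, HLHS satisfies both of the following with probability at least $1-\delta$.*

*(a) For every interval $I\subseteq[1,T]$ and every arm $i$,*

$$
\sum_{t\in I}(r_{i,t}-r_{i_t,t})\le7\varepsilon|I|+C_0\ell^4\sqrt{\frac{|I|}{p\lambda}}.
$$

*(b) If the adversary has $\varepsilon$-entropy at most $H$, the policy never stores more than $C_0\ell^6(\lambda K+H+\ell)$ bits.*

The proof studies the expected number of entries that a set of arms has in a list, which we call its mass. We first show that masses are small, which bounds the memory. We then show that an arm with a large advantage would have a large mass, which bounds the regret. We use $D+1\le\ell$ and $\Gamma\le2\ell^2$ throughout.

The first lemma collects the concentration estimates.

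**Lemma 2.** *Except with probability $33KT^2e^{-\ell}$, the following hold.*

1. *For every complete level-$d$ epoch $I$ and every arm $i$, $|Y_i(I)-pA_i(I)|\le u_d$.*
2. *For every complete right epoch $I$ of level $d$ and every $i\in P(I)$, $Y_i(I)\le2u_d$.*
3. *For every interval $I$ and every arm $i$, $\sum_{t\in I}(r_{i,t}-r_{i_t,t})\le A_i(I)+\sqrt{2\ell|I|}$.*

*Proof.* See Appendix B. ∎

On this event, for complete level-$d$ epochs,

$$
\begin{aligned}
i\in F(I)&\implies pA_i(I)>5u_d,\\
i\notin F(I)&\implies pA_i(I)\le7u_d,\\
i\in P(I)&\implies pA_i(I)\le3u_d.
\end{aligned}\tag{2}
$$

### A. Bounding the Mass

Consider an entry for arm $i$ created at the end of an epoch $B\subseteq I$. Let $B=B_0\subset B_1\subset\dots\subset B_h=I$ be the chain of successive parents. The *code* of the entry is $z\in\{0,1\}^h$, where $z_k=1$ exactly when $B_{k-1}$ is a left epoch and $i\in F(B_{k-1}^+)$. Given the flags, the entry survives into the list of $I$ with probability

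$$
s_i(B,I)=s(z):=\prod_{R}\min\{1,\Gamma2^{-|R|}\},
$$

where $R$ ranges over the maximal runs of zeros in $z$. Define the *mass* of $U\subseteq\mathcal A$ by

$$
m(U,I)=\lambda\sum_{i\in U}\ \sum_{\text{epochs }B\subseteq I}s_i(B,I).
$$

The independence noted in Sec. III-C gives the following fact.

**Sampling property.** Let $I\subseteq J$. Conditional on all flags inside $I$, the list $\mathcal L_J(I)$ contains the entries indexed by the pairs $(i,B)$ independently, with probabilities $\lambda s_i(B,I)$.

**Lemma 3.** *On the event of Lemma 2, except with probability $4KTe^{-\ell}$, the following hold for every left epoch $J$ with $J^+$ complete.*

1. *Every $i\in F(J^+)$ has $m(\{i\},J)\le\ell$.*
2. *If the $\varepsilon$-entropy is at most $H$, then $m(F(J^+),J)\le H+\ell$.*

*Proof.* For a nonrandom set $U$ and any $x>0$, the sampling property gives

$$
\Pr\big[m(U,J)>x\ \text{ and }\ U\cap P(J^+)=\emptyset\big]\le e^{-x}.\tag{3}
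$$

By (2), no flagged arm belongs to the group. Applying (3) to the $K$ singletons with $x=\ell$ proves part 1.

For part 2, let $\mathcal U$ be the family of nonempty upper level sets $\{i:f_i\ge\theta\}$ of vectors $f\in\mathcal V_{J^+}$. This family is nonrandom and has at most $Ke^H$ members. Apply (3) to all of them with $x=H+\ell$.

Let $d$ be the level of $J$, and take $i\in F(J^+)$ and $i'\in P(J^+)$. By (2),

$$
2^d\big(\bar\mu_{J^+}(i)-\bar\mu_{J^+}(i')\big)=pA_i(J^+)-pA_{i'}(J^+)>2u_d\ge2\varepsilon2^d.
$$

A vector $f\in\mathcal V_{J^+}$ within $\varepsilon$ of $\bar\mu_{J^+}$ therefore satisfies $f_i>f_{i'}$ for all such $i,i'$. If $F(J^+)$ is nonempty, some $U\in\mathcal U$ contains $F(J^+)$ and avoids $P(J^+)$. Its mass is at most $H+\ell$.

The failure probability is at most $2Ke^{-\ell}$ for each of at most $2T$ epochs. ∎

The next lemma converts a bound on flagged mass into a bound on total mass.

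**Lemma 4.** *Suppose that $m(U\cap F(J^+),J)\le x$ for all sibling pairs $J,J^+$ contained in an epoch $I$. Then*

$$
m(U,I)\le\Gamma(D+1)(\lambda|U|+x).
$$

*Proof.* Let $I$ have level $d$. Assign each pair $(i,B)$ to the epoch $B^*=B_k$, where $k$ is the last position of a one in its code. If the code has no ones, take $k=0$.

Fix $B^*$, let $j$ be its level, and consider the pairs assigned to it. Those with $k=0$ contribute at most $\lambda|U|$ to $m(U,B^*)$. A pair with $k\ge1$ has $B$ inside the left child $J$ of $B^*$, has $i\in F(J^+)$, and satisfies $s_i(B,B^*)=s_i(B,J)$. These pairs contribute at most $x$.

All the assigned codes end with a run of exactly $d-j$ zeros. Their contribution to $m(U,I)$ is thus at most $\Gamma2^{j-d}(\lambda|U|+x)$. There are $2^{d-j}$ choices of $B^*$ at level $j$. Summing over $j$ proves the lemma. ∎

Lemmas 3 and 4 show that every complete epoch $I$ satisfies

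$$
m(\{i\},I)\le4\ell^4,\qquad m(\mathcal A,I)\le2\ell^3(\lambda K+H+\ell).\tag{4}
$$

Only the second inequality uses the entropy assumption.

### B. From Mass to Regret

Fix an arm $i$ and a level-$d$ epoch $I$. Call an epoch $B\subseteq I$ *persistent* if $i$ is flagged in every epoch of the chain from $B$ to $I$, including both ends. Let $n_j$ be the number of persistent epochs of level $j$.

**Lemma 5.** *For every $j\le d$, $\ n_j^2\le e\,2^{d-j}\,m(\{i\},I)/\lambda$.*

*Proof.* Distinct persistent epochs of level $j$ have distinct codes. Indeed, two of them lie in different children of their smallest common ancestor, and $i$ is flagged in both children. At that position, the code of the earlier epoch has a one and the code of the later epoch has a zero.

Put $h=d-j$. For any $z\in\{0,1\}^h$, expanding the product over the maximal runs of zeros gives

$$
\frac1{s(z)}\le\prod_R\Big(1+\frac{2^{|R|}}\Gamma\Big)\le\sum_{\mathcal R}\prod_{R\in\mathcal R}\frac{2^{|R|}}{\Gamma}\,\mathbb I(z=0\text{ on }R),
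$$

where $\mathcal R$ ranges over all families of disjoint nonempty subintervals of $\{1,\dots,h\}$. For uniformly random $z$, the term indexed by $\mathcal R$ has expectation $\Gamma^{-|\mathcal R|}$. There are at most $D^2\le\Gamma$ subintervals, so

$$
\sum_{z\in\{0,1\}^h}\frac1{s(z)}\le2^h(1+1/\Gamma)^{\Gamma}\le e\,2^h.
$$

The Cauchy–Schwarz inequality, applied over the persistent epochs $B$ of level $j$, now yields

$$
n_j^2\le\Big(\sum_Bs_i(B,I)\Big)\Big(\sum_B\frac1{s_i(B,I)}\Big)\le\frac{m(\{i\},I)}\lambda\,e\,2^h.\qquad∎
$$

*Proof of Theorem 2.* We work on the events of Lemmas 2 and 3.

(a) First let $I$ be a complete level-$d$ epoch. By (4) and Lemma 5, $n_j\le4\ell^2\sqrt{2^{d-j}/\lambda}$.

Starting from $I$, repeatedly split into its children any current piece in which $i$ is flagged. No arm is flagged in a level-zero epoch, since there $pA_i\le1<5u_0$. The process therefore ends with a partition of $I$ into epochs in which $i$ is not flagged. Either $I$ is the only piece, or there are at most $2n_{j+1}$ pieces of each level $j<d$. Summing the second line of (2) over the pieces gives, in both cases,

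$$
pA_i(I)\le7\varepsilon2^d+42\ell^4\sqrt{2^d/\lambda}.
$$

Equivalently, $A_i(I)\le7\varepsilon|I|+42\ell^4\sqrt{|I|/(p\lambda)}$.

An arbitrary interval $I$ is a disjoint union of at most two epochs of each level and at most $\min\{|I|,2/p\}\le\sqrt{2|I|/p}$ remaining steps. The square-root terms are bounded by a geometric series. Lemma 2(3) then gives (a).

(b) By the sampling property, the conditional expectation of $e^{|\mathcal L_J(I)|}$ is at most $e^{2m(\mathcal A,I)}$. Hence $|\mathcal L_J(I)|\le2m(\mathcal A,I)+\ell$ except with probability $e^{-\ell}$. At most $2T(D+1)\le4T^2$ lists are ever built.

At any time there are at most $D+1$ running samplers, each holding at most $D+1$ lists, and at most $D+1$ groups. An entry and its score occupy $O(\ell)$ bits, and so does the clock. The bound follows from (4).

The total failure probability is at most $41KT^2e^{-\ell}\le\delta$. ∎

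### C. The Upper Bounds in Theorem 1

To enforce the memory limit, let the policy play a fixed arm for the rest of its run if it is about to exceed $M$ bits. With the parameters below, this does not occur on the event of Theorem 2. In both parts we take $\lambda=M/(2C_0\ell^6K)$.

*Part 1.* This argument applies to all $N\ge2$ and $M\le K$. Restart HLHS every $K^3$ steps, using horizon $K^3$ and $\delta=1/K$. Then $\ell=\Theta(\ln K)$. Put

$$
\varepsilon_0=\max\Big\{\Big(\frac{VK^2}{MT}\Big)^{1/3},\ C_1\ell^4\sqrt{\frac{\ln N}M}\Big\}.
$$

If $\varepsilon_0>1/2$, the trivial regret bound $T$ suffices. Otherwise take $\varepsilon=1/\lfloor1/\varepsilon_0\rfloor\in[\varepsilon_0,2\varepsilon_0]$. For large $C_1$, Lemma 1 gives $C_0\ell^6(H+\ell)\le M/2$, so the memory bound of Theorem 2 is at most $M$.

The restarts cut any benchmark sequence into at most $V'=V+T/K^3$ constant intervals. Runs in which Theorem 2 fails cost at most $T/K\le\varepsilon T$ in expectation. Theorem 2(a) and the Cauchy–Schwarz inequality give

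$$
\mathbb E[R_{\rm s}(T,V)]\le8\varepsilon T+O\Big(\ell^7K\sqrt{\frac{V'T}{\varepsilon M}}\Big).
$$

Since $\varepsilon\ge M^{-1/2}$, we have $V'K^2/(MT)\le\varepsilon^3+1/(KM)\le2\varepsilon^3$. The regret is therefore $O(\ell^7\varepsilon T)=\tilde O(\Lambda+\Psi)$.

*Part 2.* Use a single run with $\delta=1/T$ and $\varepsilon_0=(VK^2/(MT))^{1/3}\ge T^{-1/3}$. The rank is at most $N$, so Lemma 1 gives $H=O(N\ell)$. The memory bound is at most $M$ when $M\ge CN\ln^7(KT)$. The same calculation with $V'=V$ gives regret $\tilde O(\Lambda)$. ∎

## V. Lower Bounds on Regret

Both constructions hide a vector $g\in\{0,1\}^K$. Arm $i$ is *live* if $g_i=1$. Otherwise it is *dead* and always pays zero. Let $|g|$ be the number of live arms. We draw $g$ with probability $2^{-K}\cdot2|g|/K$. This law has density at most $2$ relative to the uniform law, and

$$
\mathbb E[1/|g|]\le2/K.\tag{5}
$$

It suffices to bound the regret averaged over the random instance, with the policy's random string fixed. The following lemma says that a player with little memory cannot try many arms while avoiding the dead ones.

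**Lemma 6.** *Fix a period of time and an integer $n\ge40M$. Suppose that, in this period, the reward of a played arm $i$ is $g_i$ times a quantity determined by the plays made in the period and by fresh randomness independent of $g$. Then, with probability at most $1/30$, the player tries at least $n$ distinct arms in the period and fewer than $n/4$ of them are dead.*

*Proof.* See Appendix C. ∎

### A. The Cost of Searching

**Theorem 3.** *If $1\le M\le cK$, $V\le T$ and $N>\min\{V,K\}$, then $R^*\ge\Lambda/8192$.*

The adversary gives one arm a small bonus and suspends the bonus whenever that arm is played. The player must then either try many dead arms or search very slowly.

*Proof.* Put $\Delta=\Lambda/(8T)\le1/8$. Form $V$ segments of length $\lfloor T/V\rfloor$. Given $g$, draw an independent uniformly random live arm $v$ for each segment. The benchmark plays this arm. Cut each segment into periods of length $\lceil K/\Delta\rceil$, with the last period possibly shorter.

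Rewards are independent Bernoulli variables. In each period, the mean vector is $g/2+\Delta e_v$ up to and including the first play of $v$, and $g/2$ afterwards. Here $e_v$ is the $v$th unit vector. After the last segment the mean vector is $g/2$. This uses at most $\min\{V,K\}+1$ columns, and the mean regret is nonnegative at every step.

Fix the $b$th period of a segment, so that $b-1\le\Delta T/(VK)$. Given $g$, let $\mathbb P_v$ be the law of play when the special arm of this segment is $v$. Let $\mathbb P_0$ be the law when no bonus is given in this segment. Put $n=\lceil K/16\rceil\ge40M$. Let $E$ be the event that, in the fixed period, either $v$ is not played or at least $n/4$ dead arms are played.

*Step 1: $E$ is likely without the bonus.* Under $\mathbb P_0$, play is independent of $v$ given $g$. By (5), the probability that fewer than $n$ arms are tried and $v$ is among them is at most $(K/16)(2/K)=1/8$. Together with Lemma 6, this shows that $E$ has probability at least $1-1/8-1/30$, averaged over $(g,v)$.

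*Step 2: the state carries little information about $v$.* Fix $g$ and the state at the start of an earlier period of the segment. Let $\xi_i\in\{-1,1\}$ encode the reward that live arm $i$ would give on its first play in that period. Let $\sigma$ be the state at the end of that period.

The conditional law of $\sigma$ given $\xi$ is the same under $\mathbb P_0$ and every $\mathbb P_v$. The vector $\xi$ is uniform under $\mathbb P_0$ and has density $1+2\Delta\xi_v$ under $\mathbb P_v$. The likelihood ratio of $\sigma$ is therefore $1+2\Delta\theta_v$, where $\theta_v=\mathbb E_0[\xi_v\mid\sigma]$ has mean zero. Since $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$,

$$
\sum_{v\text{ live}}\mathrm{KL}\big(\mathbb P_0^\sigma\,\|\,\mathbb P_v^\sigma\big)\le4\Delta^2\sum_v\mathbb E_0\theta_v^2\le8\Delta^2\sum_v\mathrm I(\xi_v;\sigma)\le8\Delta^2M\ln2.
$$

Here $\mathrm I$ is mutual information under $\mathbb P_0$. The second inequality is Pinsker's. The third uses the independence of the $\xi_v$ and the fact that $\sigma$ has $M$ bits.

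Given $g$, the states at period boundaries form a Markov chain. Its law at the start of the segment is the same under $\mathbb P_0$ and $\mathbb P_v$. By the chain rule and (5), the divergence at the start of period $b$, averaged over $(g,v)$, is at most

$$
\frac{16\ln2\,(b-1)\Delta^2M}{K}\le\frac{12\Delta^3MT}{VK^2}\le\frac{12}{512}.
$$

By Pinsker's and Jensen's inequalities, the average total variation distance is below $1/8$. The single biased reward within period $b$ adds at most $\Delta\le1/8$. Hence $E$ has probability at least $1-3/8-1/30>1/2$ under the true law.

*Step 3: $E$ forces regret.* Let $L\le2K/\Delta$ be the length of the period. If $v$ is not played, the mean regrets in the period sum to at least $\Delta L$. If at least $n/4$ dead arms are played, they sum to at least $K/128\ge\Delta L/256$. The expected regret of the period is thus at least $\Delta L/512$. The segments cover at least $T/2$ steps, so $R^*\ge\Delta T/1024$. ∎

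### B. The Permanent Loss

**Theorem 4.** *If $1\le M\le c\min\{K,N\}$ and $T\ge80M$, then $R^*=\Omega(\Psi/\sqrt{\ln K})$, already for $V=1$.*

The adversary lowers the reward of every recently played arm by the same amount. The number of available columns determines how large this amount can be.

*Proof.* Put $n=40M$, and let $Q$ be the power of two in $[160n,320n)$. Then $2Q\le\min\{K,N\}$. The *class* of arm $i$ is $\bar\imath=i\bmod Q$. Let $b\ge1$ be the largest integer with $(2Q)^{2b-1}\le N$. Then $3b\ge2b+1>\ln N/\ln K$. Put

$$
k=\lceil2n/b\rceil,\qquad\gamma=k^{-1/2}\ge\min\{1,\sqrt{b/(4n)}\}.
$$

*Step 1: the game.* Let $h_1,\dots,h_Q\in\{-1,1\}^Q$ be the columns of a Hadamard matrix. If $x=\sum_j\alpha_jh_j$, orthogonality gives $\|\alpha\|_1\le\sqrt Q\|\alpha\|_2=\|x\|_2$. Thus every vector of Euclidean norm at most one is a convex combination of the vectors $\pm h_j$.

Let $\mathcal X$ consist of all vectors obtained by cutting the $Q$ coordinates into $b$ consecutive, possibly empty blocks and copying one of the vectors $\pm h_j$ on each block. Then $|\mathcal X|\le(Q+1)^{b-1}(2Q)^b\le N$.

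Let $S$ be any set of at most $2n$ classes. We can choose the blocks so that each contains at most $k$ elements of $S$. The restriction of $-\gamma\mathbf 1_S$ to each block then has norm at most one. Mixing independently on the blocks shows that $-\gamma\mathbf 1_S$ is a convex combination of vectors in $\mathcal X$.

The game has a column for each $\chi\in\mathcal X$, with entries $G_{i,\chi}=g_i(1+\chi_{\bar\imath})/2$.

*Step 2: the adversary.* Divide time into periods of length $2n$. Let $S_t$ be the set of classes played in the current period before time $t$. The adversary draws $\chi$ with mean $-\gamma\mathbf 1_{S_t}$, so that

$$
\mu_{i,t}=\frac{g_i}2\big(1-\gamma\,\mathbb I(\bar\imath\in S_t)\big).\tag{6}
$$

In a final incomplete period it uses $\mu_t=g/2$.

*Step 3: the regret.* Call a step *costly* if the played arm is dead or its class is in $S_t$. A period with fewer than $n$ distinct arms has more than $n$ costly steps. By Lemma 6, each full period therefore has at least $n/4$ costly steps with probability at least $29/30$. The expected number of costly steps is at least $n/5$, so the player's expected reward in the period is at most $n-\gamma n/10$.

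Let the benchmark be a uniformly random live arm, independent of the play given $g$. By (5), its class is played in a given period with probability at most

$$
2n\lceil K/Q\rceil\cdot\frac2K\le\frac{8n}Q\le\frac1{20}.
$$

Its expected reward in the period is therefore at least $n-\gamma n/20$. Hence $R^*\ge\lfloor T/(2n)\rfloor\gamma n/20\ge\gamma T/80$. The bounds on $\gamma$ and $b$ finish the proof. ∎

If $T<80M$, then $\Lambda=T$, and Theorem 3 already gives linear regret. Theorems 3 and 4 thus complete the proof of Theorem 1.

## VI. Applications

### A. Minimum Memory for No-Regret Learning

**Corollary 1.** *In games of rank at most $\rho$, where $\rho\ge1$, expected weak regret $o(T)$ is achievable with $O(\rho\ln^7(KT))$ bits. In general $K\times N$ games, it is not achievable with $M$ bits when $1\le M\le c\min\{K,N\}$.*

*Proof.* Apply Theorem 2 and Lemma 1 with $\lambda=1/K$, $\varepsilon=1/\lceil T^{1/3}\rceil$ and $\delta=1/T$, enforcing the memory limit as in Sec. IV-C. The regret is $\tilde O(KT^{2/3})$. The second claim follows from Theorem 4. ∎

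### B. Distributed Learning in Multi-Agent Systems

A distribution over action profiles is an *$\varepsilon$-coarse correlated equilibrium* if no player gains more than $\varepsilon$ by committing in advance to a fixed action.

**Corollary 2.** *Consider an $n$-player game with $K$ actions per player and payoffs in $[0,1]$. Let each player run HLHS independently, observing only its own payoffs. With $\tilde O(n/\varepsilon^2)$ bits per player and $T=\tilde O(K^2/\varepsilon+K/\varepsilon^3)$ steps, the empirical distribution of play is an $\varepsilon$-coarse correlated equilibrium with probability at least $1-\delta$. The hidden factors are polylogarithmic in $nK/(\varepsilon\delta)$.*

*Proof.* Each player faces an adaptive opponent with $K^{n-1}$ actions, so $H=O(n\varepsilon^{-2}\ln^2K)$. Take $\lambda=\min\{1,1/(K\varepsilon^2)\}$ and failure probability $\delta/n$. For the stated $T$, Theorem 2 bounds every player's average regret by $8\varepsilon$. This is the equilibrium condition after rescaling $\varepsilon$. ∎

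Each player keeps its own regret and memory guarantees if the others deviate from the protocol.

### C. Adversaries with Limited Memory

An adversary *has $M'$ bits* if $\mu_t$ is a fixed function of $t$ and of an $M'$-bit state, which it may update arbitrarily. No game matrix is assumed here.

**Corollary 3.** *Let $1\le M\le cK$. Against adversaries with $M'$ bits, an $M$-bit policy achieves expected regret $\tilde O\big(\Lambda+T\sqrt{(M'+1)/M}\big)$. If $M'\ge12800M$ and $T\ge80M$, every $M$-bit policy suffers expected regret at least $T/80$ against some such adversary.*

*Proof.* In each run of $K^3$ steps, the mean vectors belong to a fixed set of size at most $K^32^{M'}$. Part 1 of Sec. IV-C applies with this value of $N$. For the converse, use the rewards (6) with $\gamma=1$. The adversary stores only $S_t$, which takes $Q<12800M$ bits. ∎

### D. Full-Information Feedback

**Corollary 4.** *Suppose that the player observes the whole reward vector, and let $M\le K$. In $K\times N$ games with $N\ge2$, expected weak regret $\tilde O\big(\sqrt{KT/M}+T\sqrt{(\ln N)/M}\big)$ is achievable with $M$ bits. If the rank is at most $\rho$, where $\rho\ge1$, and $M\ge C\rho\ln^7(KT)$, then regret $\tilde O(\sqrt{KT/M})$ is achievable.*

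*Proof.* Omit exploration, set $p=1$, and draw $Z_{i,t}\sim\mathrm{Bernoulli}(r_{i,t})$ for every arm. The proof of Theorem 2 uses the feedback only through (1), so it applies unchanged. Choose $\lambda$ as in Sec. IV-C and $\delta=1/T$. For the first claim, take $\varepsilon=\Theta(\ell^4\sqrt{(\ln N)/M})$; the claim is trivial if this exceeds $1/2$. For the second, take $\varepsilon=1/T$. ∎

The second rate matches, up to logarithmic factors, the lower bound of [8] for i.i.d. rewards.

## VII. Conclusions and Discussions

We determined the tradeoff between memory and regret for bandit learning against an adaptive opponent in an unknown game. The memory needed for a given average regret grows only logarithmically with the number of the opponent's actions. The usual route from regret minimization to equilibrium is therefore open to players who can store only a tiny fraction of their own actions.

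Several questions remain. The logarithmic factors are large and have not been optimized. Theorem 1 does not describe the transition for $cN<M<CN\ln^7(KT)$, nor the transition to the unconstrained rate for $M>cK$. Under full information, we have not proved a matching lower bound for the dependence on $N$. It would also be of interest to find the corresponding tradeoff for swap regret, which governs convergence to correlated equilibria.

## Appendix A: Proof of Lemma 1

We have $\bar\mu_I=Gy$ for some mixed action $y$. Draw $k=\lceil\varepsilon^{-2}\ln(2K)\rceil$ columns independently from $y$. By Hoeffding's inequality, their average differs from $Gy$ by more than $\varepsilon$ in some coordinate with probability at most $2Ke^{-2k\varepsilon^2}<1$. The at most $N^k$ averages of $k$ columns therefore form a valid set $\mathcal V_I$.

The vector $\bar\mu_I$ also lies in the unit ball of the $\rho$-dimensional column space, equipped with the maximum norm. A maximal $\varepsilon$-separated subset of this ball is an $\varepsilon$-cover. Comparing volumes shows that it has at most $(1+2/\varepsilon)^\rho\le(3/\varepsilon)^\rho$ points. ∎

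## Appendix B: Proof of Lemma 2

Let $X_{i,t}=Z_{i,t}-Z_{0,t}\in\{-1,0,1\}$. By (1), $\mathbb E_tX_{i,t}=pa_{i,t}$ and $\mathbb E_tX_{i,t}^2\le2p$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$
\mathbb E_te^{\eta X_{i,t}}\le1+\eta pa_{i,t}+2\eta^2p\qquad\text{for }|\eta|\le1.\tag{7}
$$

*Part 1.* Iterating (7) over a level-$d$ epoch gives

$$
\mathbb E\exp\big(\pm\eta_d(Y_i(I)-pA_i(I))\big)\le\exp(2\eta_d^2p|I|)=e^2.
$$

A deviation larger than $\ell2^{d/2}$ thus has probability at most $2e^{2-\ell}$. A union bound over $K$ arms and $2T$ epochs gives at most $30KTe^{-\ell}$.

*Part 2.* For a current pair $(I,i)$ of level $d$, (7) and the definition of $\beta_d$ give

$$
\mathbb E_tw_{t+1}(I,i)\le w_t(I,i)+\frac{\eta_dw_t(I,i)}{1+\beta_d}\,p\,(a_{i,t}-\varepsilon).
$$

Summed over the current pairs, the last terms equal a nonnegative multiple of $\sum_iq_t(i)(a_{i,t}-\varepsilon)$. This is at most zero by (1).

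Freeze each weight when its epoch ends. The expected total weight then increases only when pairs are created. At most $2KT$ pairs are created, each with weight one. By Markov's inequality, all final weights are at most $e^\ell$ except with probability $2KTe^{-\ell}$. In that case,

$$
\eta_dY_i(I)\le\ell+\beta_d|I|=\ell+\eta_d\varepsilon2^d+2,
$$

which implies $Y_i(I)\le2u_d$.

*Part 3.* The variable $r_{i,t}-r_{i_t,t}$ lies in $[-1,1]$ and has conditional mean $a_{i,t}$. The Azuma–Hoeffding inequality gives failure probability at most $e^{-\ell}$ for each of at most $KT^2$ pairs of an arm and an interval.

The three failure probabilities sum to at most $33KT^2e^{-\ell}$. ∎

## Appendix C: Proof of Lemma 6

Fix the policy's random string and the fresh randomness of the period. For each state $\sigma\in\{0,1\}^M$, let $E_\sigma$ be the set of vectors $g$ for which the event occurs when the period starts in state $\sigma$.

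For fixed $\sigma$, play in the period is a decision tree that reads $g_i$ only when arm $i$ is first played. Under the uniform law on $g$, the values read are independent fair bits. Hence $E_\sigma$ has uniform measure at most

$$
\Pr[\mathrm{Bin}(n,1/2)<n/4]\le e^{-n/8}.
$$

The actual starting state may depend on $g$, but the event always implies $g\in\bigcup_\sigma E_\sigma$. Our law has density at most $2$, so the probability is at most $2\cdot2^Me^{-5M}\le4e^{-5}<1/30$. ∎
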